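\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Blocking estimators and conservative inference beyond the variance
under the Neyman-Rubin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual variance estimator for a block randomized experiment is conservative,
and it is unbiased when effects are constant within blocks. We determine all
symmetric losses whose risk can be estimated with these two properties, for any
number of treatments, whenever the treatment groups in each block have a common
even size. The $p$th power of the absolute error is such a loss if and only if
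$2\le p\le4$. For arbitrary blocks with more units than treatments, we estimate
the whole error distribution in a way that is conservative in finite samples for
every convex loss and asymptotically exact under constant effects.
\end{abstract}

\section{Introduction}

Since Neyman's 1923 essay \citep{neyman}, design-based variance estimators have
been asked to do two things: never to be too small in expectation, and to be
unbiased when treatment effects are constant. \citet[Theorem~8]{hss} prove both
properties under balanced block randomization with $r$ treatments and at least
$2r$ units per block. Other work sharpens the variance bound using the marginal
distributions \citep{agl,yu}, treats smaller blocks by comparing them with each
other \citep{fogarty,pashley,bai}, or allows more general designs
\citep{mukerjee,chatto,harshaw,park}. The finite-sample guarantees in this
literature concern the second moment of the estimation error. The causal
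bootstrap \citep{menzel,yu} targets the whole distribution, but its
justification is asymptotic.

We extend the theorem of \citet{hss} for the difference-in-means estimator from
the variance to other risks. When $2r$ divides the block sizes, the theorem
holds, with the same condition for equality, for an explicit class of losses
containing $|x|^p$ for $2\le p\le4$ (Theorem~\ref{thm:main}). For the second and
fourth moments, any blocks of at least $r+1$ and $4r$ units, respectively, will
do (Theorem~\ref{thm:moments}). No estimator can improve on the class of losses,
on the threshold $r+1$, or, for nonpolynomial losses, on the divisibility
condition (Theorem~\ref{thm:converse}). We then cover all convex losses, first
with the optimal inflation factor $2(1-1/r)$ (Theorem~\ref{thm:convex}), and
then, for any blocks of at least $r+1$ units, with an inflation that vanishes in
large samples (Theorem~\ref{thm:general}). None of the finite-sample results
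restricts the potential outcomes.

The closest earlier work is that of \citet{chatto}. For two equal treatment
groups and $n$ divisible by four, they write Neyman's estimator as an average of
squared half-sample contrasts and show by Jensen's inequality that it is
conservative. Their argument would also apply to other convex losses in that
setting, but we show that this conclusion is false for three or more treatments.
Half-sample replication comes from survey sampling \citep{mccarthy}. For
independent observations, sums and differences are compared by Fourier methods in
\citet{buja} and \citet{mattner}, and resampling bounds that lose a factor of two
are discussed by \citet{fromont} and \citet{arlot}. The couplings behind
Theorem~\ref{thm:general} adapt the zero-bias and size-bias constructions in
\citet{gr} and \citet{goldstein}; see \citet{tian} for stratified permutations.

\section{Risk of blocking estimators under the Neyman-Rubin model}

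\subsection{Notation and preliminaries}

\subsubsection{Randomization and model for response}

The experiment has $n$ units, $r\ge2$ treatments and $b$ blocks. Block $c$ has
$n_c\ge r$ units. Put $w_c=n_c/n$ and $q_c=\lfloor n_c/r\rfloor$. Treatment is
\emph{balanced block randomized}: independently across blocks, the assignment is
uniform among those that give each treatment to $q_c$ or $q_c+1$ units. We call
the units of a block that receive treatment $u$ its \emph{arm} $u$, and write
$m_{cu}$ for their number.

Unit $k$ of block $c$ has a fixed potential outcome $y_{kcu}$ under treatment $u$,
observed only if the unit receives $u$. Let $\mu_{cu}$ be the mean of these
outcomes over the block and $\hat\mu_{cu}$ their mean over arm $u$. Put
$\mu_u=\sum_cw_c\mu_{cu}$ and $\hat\mu_u=\sum_cw_c\hat\mu_{cu}$. Fix treatments
$s\ne t$. The sample average treatment effect is $\delta_{st}=\mu_s-\mu_t$, and
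the difference-in-means estimator is $\hat\delta_{st}=\hat\mu_s-\hat\mu_t$. It
equals the Horvitz-Thompson estimator when $r$ divides every $n_c$. Its error is
\[
 X\equiv\hat\delta_{st}-\delta_{st}=\sum_{c=1}^bw_cX_c,\qquad
 X_c\equiv(\hat\mu_{cs}-\mu_{cs})-(\hat\mu_{ct}-\mu_{ct}),
\]
where the $X_c$ are independent with mean zero. Effects are \emph{additive} if,
in each block $c$, the difference $y_{kcs}-y_{kct}$ does not depend on $k$.

\subsubsection{Losses and Neyman estimators}

A \emph{loss} is an even continuous function $\varphi:\RR\to[0,\infty)$ with
$\varphi(0)=0$ that is not identically zero. Its \emph{risk} is $\E\varphi(X)$.
An \emph{estimator} is any real function of the assignment and the observed
outcomes. It is \emph{conservative} if its expectation is at least the risk for
all potential outcomes. It is a \emph{Neyman estimator} if it is conservative and
is unbiased whenever effects are additive. Thus \citet{hss} give a Neyman
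estimator for $\varphi(x)=x^2$ when every $n_c\ge2r$.

Let $g(x)=\cos x-1+x^2/2$, so that $0<g(x)\le\min(x^2/2,x^4/24)$ for $x\neq0$.
Let $\cN$ be the class of losses
\begin{equation}\label{eq:class}
 \varphi(x)=\alpha x^2+\beta x^4+\int_{(0,\infty)}g(\theta x)\,\nu(d\theta),
\end{equation}
where $\alpha,\beta\ge0$ and $\nu$ is a nonnegative measure that integrates
$\min(\theta^2,\theta^4)$.

\begin{lemma}\label{lem:class}
The loss $|x|^p$ belongs to $\cN$ if and only if $2\le p\le4$. Moreover, $\cN$
contains every loss $\varphi$ such that
\begin{equation}\label{eq:iid}
 \E\varphi(U+U')\le\E\varphi(U-U')
\end{equation}
for all independent, identically distributed, bounded $U,U'$ with mean zero.
\end{lemma}

Lemma~\ref{lem:class} is proved in Appendix~\ref{app:class}.

\subsubsection{Block-level estimates}

Let $Y_1,Y_2,\dots$ be the observed outcomes in arm $u$ of block $c$. Define
$\hat S^2_{cu}$, $\hat Q_{cu}$ and $\hat P_{cu}$ as the averages, over distinct
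indices, of
\[
 \tfrac12(Y_i-Y_j)^2,\qquad \tfrac12(Y_i-Y_j)^4,\qquad
 \tfrac14(Y_i-Y_j)^2(Y_k-Y_\ell)^2,
\]
respectively. The first is the sample variance, which we set to zero when
$m_{cu}=1$. Define
\begin{align*}
 \hat V_c&\equiv\frac{\E(1/m_{cs})}{\Prob(m_{cs}\ge2)}
   \big(\hat S^2_{cs}+\hat S^2_{ct}\big),\\
 \hat M_c&\equiv\sum_{u\in\{s,t\}}\left(\frac{\hat Q_{cu}-6\hat P_{cu}}{m_{cu}^3}
   +\frac{3\hat P_{cu}}{m_{cu}^2}\right)
   +\frac{6\hat S^2_{cs}\hat S^2_{ct}}{m_{cs}m_{ct}},
\end{align*}
and $\hat V\equiv\sum_cw_c^2\hat V_c$. When every $n_c\ge2r$, $\hat V$ is the
estimator of \citet{hss}. For smaller blocks it uses standard inverse probability
weighting.

\begin{lemma}\label{lem:two}
If $n_c\ge r+1$, then $\E\hat V_c\ge\E X_c^2$, with equality if and only if
$y_{kcs}-y_{kct}$ does not depend on $k$.
\end{lemma}

\begin{lemma}\label{lem:four}
If $n_c\ge4r$, then $\E\hat M_c\ge\E X_c^4$, with the same condition for equality.
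\end{lemma}

These lemmas are proved in Appendix~\ref{app:block}.

\subsection{Neyman estimators of the risk}

\subsubsection{Existence}

Suppose that every $n_c\ge2r$. Independently in each arm of each block, choose
$\lfloor q_c/2\rfloor$ units uniformly at random. Let $\Delta_{cu}$ be the mean
observed outcome of the other units in arm $u$ minus that of the chosen units.
The \emph{half-sample replicate} is
\[
 R\equiv\frac12\sum_{c=1}^bw_c(\Delta_{cs}-\Delta_{ct}).
\]
We write $\E^*$ for expectation over such auxiliary randomness with the data held
fixed, so that $\E^*\varphi(R)$ is an estimator. Let $\tilde\delta_{st}$ be the
average of $y_{kcs}-y_{kct}$ over all units assigned to $s$.

\begin{theorem}\label{thm:main}
Suppose that $2r$ divides every $n_c$. If effects are additive, then $R$ and $X$
have the same distribution. For arbitrary potential outcomes and every
$\varphi\in\cN$,
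\begin{equation}\label{eq:main}
 \E\varphi(R)\ \ge\ \E\varphi(X)
 +\frac1{r-1}\,\E\varphi\big(\tilde\delta_{st}-\delta_{st}\big).
\end{equation}
Hence $\E^*\varphi(R)$ is conservative, and it is unbiased if and only if effects
are additive. This applies in particular to $\varphi(x)=|x|^p$ with $2\le p\le4$.
\end{theorem}

Here $\E^*\Delta_{cu}^2=4\hat S^2_{cu}/m_{cu}$, so $\E^*R^2=\hat V$. The case
$p=2$ is therefore the theorem of \citet{hss} for these blocks.

\begin{proof}
Partition each block, independently and uniformly, into $2r$ labeled cells of
equal size. Let $K_1,K_1',\dots,K_r,K_r'$ be the unions across blocks of cells
with the same label. We may generate the assignment and the half-samples by
giving $s$ to $K_1\cup K_2$, giving $t$ to $K_1'\cup K_2'$, and letting
$K_2\cup K_2'$ be the chosen units. For a set $K$ of units, let $\eta(K)$ and
$\tau(K)$ be the sums over $(k,c)\in K$ of
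\[
 \frac r{2n}\big[(y_{kcs}-\mu_{cs})+(y_{kct}-\mu_{ct})\big]
 \quad\text{and}\quad
 \frac r{2n}\big[(y_{kcs}-\mu_{cs})-(y_{kct}-\mu_{ct})\big],
\]
respectively. Put
\[
 L_j=\tau(K_j)+\tau(K_j'),\qquad D_j=\eta(K_j)-\eta(K_j'),\qquad U_j=L_j+D_j.
\]
Then
\[
 X=U_1+U_2,\qquad R=U_1-U_2,\qquad L_1+\dots+L_r=0,
\]
and $2L_1$ is distributed as $\tilde\delta_{st}-\delta_{st}$. The pairs
$(L_j,D_j)$ are exchangeable. Interchanging $K_j$ with $K_j'$ preserves their
joint distribution and changes only the sign of $D_j$. Under additivity every
$L_j$ is zero, and changing the sign of $D_2$ proves the first claim.

Now let $H_j=\sin L_j\cos D_j$, the average of $\sin(L_j\pm D_j)$. Averaging over
the signs of $D_1$ and $D_2$ gives
\[
 \E g(R)-\E g(X)=2\E(\sin U_1\sin U_2)-2\E(U_1U_2)=2\E(H_1H_2)-2\E(L_1L_2).
\]
Expanding $\E(\sum_jH_j)^2\ge0$ and $\E(\sum_jL_j)^2=0$, we find
\[
 \E(H_1H_2)\ge-\frac{\E H_1^2}{r-1}\ge-\frac{\E\sin^2L_1}{r-1},
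 \qquad \E(L_1L_2)=-\frac{\E L_1^2}{r-1}.
\]
Since $2L_1^2-2\sin^2L_1=g(2L_1)$, this proves \eqref{eq:main} for $\varphi=g$.
Rescaling the outcomes proves it for $g(\theta x)$. It follows for
$x^2=\lim_{\theta\to\infty}2g(\theta x)/\theta^2$ and
$x^4=\lim_{\theta\to0}24g(\theta x)/\theta^4$, and then for all of $\cN$ by
linearity. Finally, if effects are not additive, then
$\tilde\delta_{st}\ne\delta_{st}$ with positive probability. Members of $\cN$ are
positive away from zero, so the last term of \eqref{eq:main} is then positive.
\end{proof}

The two polynomial terms in \eqref{eq:class} need no divisibility condition.
Define
\[
 \hat M\equiv\sum_cw_c^4\hat M_c
 +3\sum_c\sum_{c'\ne c}w_c^2w_{c'}^2\hat V_c\hat V_{c'}.
\]

\begin{theorem}\label{thm:moments}
If every $n_c\ge r+1$, then $\E\hat V\ge\E X^2$. If every $n_c\ge4r$, then
$\E\hat M\ge\E X^4$. In each case equality holds if and only if effects are
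additive.
\end{theorem}

\begin{proof}
Independence across blocks gives $\E X^2=\sum_cw_c^2\E X_c^2$,
\[
 \E X^4=\sum_cw_c^4\E X_c^4
 +3\sum_c\sum_{c'\ne c}w_c^2w_{c'}^2\E X_c^2\,\E X_{c'}^2,
\]
and $\E(\hat V_c\hat V_{c'})=\E\hat V_c\,\E\hat V_{c'}$ for $c\ne c'$. Apply
Lemmas~\ref{lem:two} and~\ref{lem:four} term by term.
\end{proof}

\subsubsection{Nonexistence}

The next result applies to all estimators, with no condition of linearity,
invariance or continuity.

\begin{theorem}\label{thm:converse}
Let $\varphi$ be a loss.
\begin{enumerate}
\item[(a)] If some $n_c=r$, no estimator of the risk is unbiased under additivity.
\item[(b)] The same is true if $\varphi$ is not a polynomial and some $n_c$ is not
 divisible by $2r$.
\item[(c)] If $\varphi\notin\cN$, then for all sufficiently large $r$, no blocking
 with a block of $2r$ units admits a Neyman estimator.
\end{enumerate}
\end{theorem}

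The proof is in Appendix~\ref{app:converse}. By Theorem~\ref{thm:main} and
part~(c), a loss has a Neyman estimator for every $r$ and every blocking into
multiples of $2r$ if and only if it belongs to $\cN$. For $2\le p<4$ we also know
exactly which blockings admit a Neyman estimator of $\E|X|^p$. They are those with
every $n_c\ge r+1$ when $p=2$, and those with every $n_c$ divisible by $2r$ when
$2<p<4$. We do not settle the smallest block size for $p=4$, or the full class of
losses for a fixed $r\ge3$.

\subsection{Estimating all convex risks}

\subsubsection{Inflated half-samples}

A suitably scaled replicate is conservative for all convex functions, jointly
over all treatments. This covers, for example, the largest absolute error among
all pairwise comparisons. Define
\[
 J_c\equiv\max_um_{cu}(n_c-m_{cu}),\qquad
 R_u\equiv\sum_{c=1}^bw_c\frac{J_c}{n_cm_{cu}}\Delta_{cu}.
\]

\begin{theorem}\label{thm:convex}
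If every $n_c\ge2r$, then for every convex $\Phi:\RR^r\to\RR$,
\begin{equation}\label{eq:joint}
 \E\Phi(\hat\mu_1-\mu_1,\dots,\hat\mu_r-\mu_r)\le\E\Phi(R_1,\dots,R_r).
\end{equation}
If $2r$ divides every $n_c$, then for every convex $\varphi:\RR\to\RR$,
\begin{equation}\label{eq:inflate}
 \E\varphi(X)\le\E\varphi\big(2(1-1/r)R\big).
\end{equation}
In this case the factor is optimal among all estimators: if a conservative
estimator of $\E|X|$ has expectation at most $\kappa\,\E|X|$ whenever effects are
additive, then $\kappa\ge2(1-1/r)$.
\end{theorem}

For these blocks, then, every convex loss has a Neyman estimator when $r=2$, and
the absolute error has none when $r\ge3$.

\begin{proof}
Condition on the arm sizes and work in block $c$. The matrix with entries
$P_{uv}=m_{cu}m_{cv}/J_c$ for $u\ne v$ and $P_{uu}=1-m_{cu}(n_c-m_{cu})/J_c$ is
doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation
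matrices. So we may draw an independent permutation $\pi$ of the treatments with
$\Prob(\pi(u)=v)=P_{uv}$.

Let $A_u$ be arm $u$, with chosen units $A_u^-$ and other units $A_u^+$. Form a
second experiment in which arm $u$ has chosen units $A^-_{\pi(u)}$ and other units
$A_u^+$. The sets $A_u^-$ all have the same size, so the second experiment has the
same distribution as the first. Write $\bar y_u(A)$ for the mean of $y_{kcu}$ over
$A$. The statistic $\Delta'_{cu}$ of the second experiment satisfies
\begin{align*}
 \frac{J_c}{n_cm_{cu}}\E(\Delta'_{cu}\mid A_1,\dots,A_r)
 &=\frac{J_c}{n_cm_{cu}}\sum_{v\ne u}P_{uv}\big[\bar y_u(A_u)-\bar y_u(A_v)\big]\\
 &=\sum_v\frac{m_{cv}}{n_c}\big[\bar y_u(A_u)-\bar y_u(A_v)\big]
 =\hat\mu_{cu}-\mu_{cu}.
\end{align*}
Do this independently in all blocks. Jensen's inequality gives \eqref{eq:joint}.
If $2r$ divides every $n_c$, then $R_s-R_t=2(1-1/r)R$, which gives
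\eqref{eq:inflate}.

For optimality, set all potential outcomes to zero except that one unit has
outcomes $i,j\in\{0,1\}$ under $s,t$. Let $e_{ij}$ be the expectation of the
estimator. No assignment reveals both $i$ and $j$, so
$e_{10}+e_{01}=e_{11}+e_{00}$. The risk $\E|X|$ is $2(1-1/r)/n$ when $i\ne j$. It
is $2/n$ and $0$ in the additive cases $i=j=1$ and $i=j=0$. Hence
$4(1-1/r)/n\le2\kappa/n$.
\end{proof}

\subsubsection{Arbitrary blockings with vanishing inflation}

The lower bound above comes from a single influential unit. An estimator that
adapts to the influence of individual units can avoid the inflation in large
samples. Let $\rho$ be the largest range of the potential outcomes $y_{kcu}$ within
a block, over all $c$ and $u\in\{s,t\}$. Let $\hat\rho$ be the largest range of the
observed outcomes within one of the corresponding arms. Put
\[
 h=2r\rho/n,\qquad \hat h=2r^4\hat\rho/n,\qquad \sigma^2=\var(X).
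\]

\begin{lemma}\label{lem:couple}
Suppose that every $n_c\ge r+1$. Then:
\begin{enumerate}
\item[(a)] $\E\hat h\ge h$ and $\hat h\le r^3h$.
\item[(b)] $\E\hat V^{j+1}\le\E\hat V\cdot\E(\hat V+6rh^2)^j$ for $j=1,2,\dots$.
\item[(c)] There is a variable $X^\dagger$ with $|X^\dagger-X|\le8h$ such that
 $\E[Xf(X)]=\sigma^2\E f'(X^\dagger)$ for all continuously differentiable $f$.
\end{enumerate}
\end{lemma}

This lemma is proved in Appendix~\ref{app:couple}. Let $G$ be standard normal and
let $\Lambda$ have density $e^{-|x|}/2$, independently of each other and of the
data. For a nonrandom $\varepsilon>0$, define
\[
 Z\equiv e^{\varepsilon}\big(\hat V^{1/2}+\sqrt{6r}\,\hat h\big)G
 +\frac{4\hat h}{\varepsilon}\Lambda.
\]

\begin{theorem}\label{thm:general}
Suppose that every $n_c\ge r+1$. For all potential outcomes, every
$\varepsilon>0$ and every convex $\varphi:\RR\to\RR$,
\begin{equation}\label{eq:general}
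 \E\varphi(X)\le\E\varphi(Z).
\end{equation}
Consider further a sequence of such experiments with $r$ fixed, additive effects,
$\sigma>0$, $\varepsilon\to0$ and $\rho/(\varepsilon n\sigma)\to0$. Then
$\E|Z|^p/\E|X|^p\to1$ for every $p\ge1$.
\end{theorem}

If the outcomes are bounded and $n\sigma^2$ is bounded away from zero, the choice
$\varepsilon=n^{-1/4}$ meets the rate conditions, whatever the number and sizes of
the blocks. The right side of \eqref{eq:general} may be infinite if $\varphi$ grows
exponentially, and we have not optimized the constants in $Z$.

\begin{proof}
If $h=0$, then $X=Z=0$, so assume $h>0$. Both variables have mean zero. It is
therefore enough to prove \eqref{eq:general} for the functions
$\varphi(x)=\max(x-x_0,0)$, $x_0\in\RR$. Put $\ell=4h/\varepsilon$ and
$\psi(x)=\E\varphi(x+\ell\Lambda)\ge\varphi(x)$. Then
$\psi''(x)=e^{-|x-x_0|/\ell}/(2\ell)$, so
$\psi''(x+d)\le e^{2\varepsilon}\psi''(x)$ whenever $|d|\le8h$.

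For $z\in[0,1]$, let $G_z=\sqrt z\,e^\varepsilon\sigma G$, with $G$ independent of
$(X,X^\dagger)$, and let $F(z)=\E\psi(\sqrt{1-z}\,X+G_z)$. By Gaussian integration
by parts and Lemma~\ref{lem:couple}(c), for $0<z<1$,
\[
 F'(z)=\frac{\sigma^2}2\,\E\Big[e^{2\varepsilon}\psi''\big(\sqrt{1-z}\,X+G_z\big)
 -\psi''\big(\sqrt{1-z}\,X^\dagger+G_z\big)\Big]\ge0.
\]
Consequently
\begin{equation}\label{eq:oracle}
 \E\varphi(X)\le F(0)\le F(1)=\E\varphi(e^\varepsilon\sigma G+\ell\Lambda).
\end{equation}
Let $v=\E\hat V$, which is positive and at least $\sigma^2$. H\"older's inequality
and Lemma~\ref{lem:couple}(b) give
\[
 \E\hat V^{1/2}\ge\frac{v^{3/2}}{(\E\hat V^2)^{1/2}}
 \ge\frac v{(v+6rh^2)^{1/2}}\ge\sigma-\sqrt{6r}\,h.
\]
By Lemma~\ref{lem:couple}(a), the coefficients of $G$ and $\Lambda$ in $Z$ thus
have expectations at least $e^\varepsilon\sigma$ and $\ell$. The function
$(x,x')\mapsto\E\varphi(xG+x'\Lambda)$ is convex and even in each argument, hence
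nondecreasing in each on $[0,\infty)^2$. Jensen's inequality and
\eqref{eq:oracle} now give \eqref{eq:general}.

Along the stated sequence, $v=\sigma^2$ and $h/(\varepsilon\sigma)\to0$. Induction
on Lemma~\ref{lem:couple}(b) shows that $\limsup\E(\hat V/\sigma^2)^j\le1$ for
every $j$. With $\hat h\le r^3h$ and Minkowski's inequality, this gives
$\limsup\E|Z/\sigma|^p\le\E|G|^p$. By Lemma~\ref{lem:couple}(c), the characteristic
function $\chi$ of $X/\sigma$ satisfies
$|\chi'(\theta)+\theta\chi(\theta)|\le8\theta^2h/\sigma$. Hence
$\chi(\theta)\to e^{-\theta^2/2}$, and Fatou's lemma gives
$\liminf\E|X/\sigma|^p\ge\E|G|^p$. Together with \eqref{eq:general} for $|x|^p$,
these bounds prove the last claim.
\end{proof}

\newpage
\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem:class}}\label{app:class}

For $2<p<4$, a change of variables shows that
$\int_0^\infty g(\theta x)\theta^{-p-1}d\theta$ is a finite positive multiple of
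$|x|^p$. Conversely, every member of $\cN$ is bounded by a multiple of $x^2+x^4$,
which excludes $p\notin[2,4]$. This proves the first claim.

Now suppose that \eqref{eq:iid} holds. Let $U$ equal $2x$ with probability $1/3$
and $-x$ otherwise. Since $\varphi\ge0$, we obtain $\varphi(4x)\le4\varphi(3x)$.
So $\varphi$ has polynomial growth, and we may write
$\varphi(x)=\int e^{i\theta x}\hat\varphi(d\theta)$ for an even tempered
distribution $\hat\varphi$. Put $\lambda=\theta^6\hat\varphi$.

We first show that $\lambda$ is a nonnegative measure. Let $\zeta$ be real, even,
smooth and compactly supported, and put $f=\zeta'''$. Then $f$ is odd and
$\int xf(x)\,dx=0$. Its positive part $f_+$ is therefore a multiple of a density
with mean zero. With $\tilde\zeta(\theta)=\int e^{i\theta x}\zeta(x)\,dx$,
inequality \eqref{eq:iid} gives
\begin{align*}
 \langle\lambda,\tilde\zeta^2\rangle
 &=\iint\varphi(x-x')f(x)f(x')\,dx\,dx'\\
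 &=2\iint[\varphi(x-x')-\varphi(x+x')]f_+(x)f_+(x')\,dx\,dx'\ge0.
\end{align*}
By density, $\langle\lambda,\psi^2\rangle\ge0$ for all real even Schwartz functions
$\psi$. Given an even, compactly supported test function $\omega\ge0$, take
$\psi=\chi\sqrt{\omega+\epsilon}$, where $\chi$ is an even smooth cutoff equal to
one on the support of $\omega$. Letting $\epsilon\downarrow0$ gives
$\langle\lambda,\omega\rangle\ge0$. As $\lambda$ is even, it is a nonnegative
tempered distribution, and hence a measure of polynomial growth.

Fold $\lambda$ onto $[0,\infty)$, so that
$\varphi^{(6)}(x)=-\int\cos(\theta x)\lambda(d\theta)$ as distributions. Put
$\nu=\theta^{-6}\lambda$ on $(0,\infty)$. An even distribution with zero sixth
derivative is an even polynomial of degree at most four. Thus
\begin{equation}\label{eq:rep}
 \varphi(x)=c_0+c_2x^2+c_4x^4
 -\int_{[0,1]}\frac{\theta^4x^4/24-g(\theta x)}{\theta^6}\lambda(d\theta)
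 +\int_{(1,\infty)}\cos(\theta x)\nu(d\theta),
\end{equation}
where the first integrand is nonnegative and is read as $x^6/720$ at $\theta=0$.
The last term is initially only a distribution, but \eqref{eq:rep} shows that it
is a continuous function of polynomial growth. Testing it against normal densities
that concentrate at zero gives $\nu((1,\infty))<\infty$. So \eqref{eq:rep} holds
pointwise.

Divide \eqref{eq:rep} by $x^4$ and let $x\to\infty$. By $\varphi\ge0$ and Fatou's
lemma, $\lambda(\{0\})=0$ and
$\beta\equiv c_4-\int_{(0,1]}\theta^4\nu(d\theta)/24\ge0$. Using $\varphi(0)=0$, we
can now write
\[
 \varphi(x)=c_2x^2+\beta x^4+\int_{(0,1]}g(\theta x)\nu(d\theta)
 -\int_{(1,\infty)}(1-\cos\theta x)\nu(d\theta).
\]
Divide by $x^2$ and let $x\to0$. Fatou's lemma gives
$\alpha\equiv c_2-\int_{(1,\infty)}\theta^2\nu(d\theta)/2\ge0$, and
\eqref{eq:class} follows. \qed

\section{Proof of Lemmas~\ref{lem:two} and~\ref{lem:four}}\label{app:block}

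We work in one block, write $N=n_c$, and drop $c$ from outcomes and arm sizes. The
sizes $m_s$ and $m_t$ have the same distribution.

Let $S_s^2$, $S_t^2$ and $S_{s-t}^2$ be the variances over the block, with divisor
$N-1$, of $y_{ks}$, $y_{kt}$ and $y_{ks}-y_{kt}$. Given the arm sizes, Neyman's
formula \citep{neyman} states that $X_c$ has second moment
$S_s^2/m_s+S_t^2/m_t-S^2_{s-t}/N$. The conditional mean of $\hat S^2_{cu}$ is
$S_u^2\mathbf 1\{m_u\ge2\}$. Since $N\ge r+1$, we have $\Prob(m_s\ge2)\ge1/r$.
Hence $\E\hat V_c-\E X_c^2=S^2_{s-t}/N$, which proves Lemma~\ref{lem:two}.

For Lemma~\ref{lem:four}, draw four distinct units $I_1,\dots,I_4$ uniformly,
independently of the assignment. Put $d_u=y_{I_1u}-y_{I_2u}$ and
$d_u'=y_{I_3u}-y_{I_4u}$. Let $x\in\RR^N$ have its first $m_s$ entries equal to
$d_s/m_s$, its last $m_t$ entries equal to $-d_t/m_t$, and zeros elsewhere. Obtain
$\tilde x$ by subtracting the mean $(d_s-d_t)/N$ from every entry. Define $x'$ and
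$\tilde x'$ from $d'$ in the same way, and put
\[
 F(x,x')=\frac14\re\sum_{j=1}^N(x_j+ix_j')^4+\frac34\|x\|^2\|x'\|^2.
\]
We claim that, given the arm sizes,
\begin{equation}\label{eq:F}
 \E\hat M_c=\E F(x,x'),\qquad \E X_c^4=\E F(\tilde x,\tilde x').
\end{equation}
The first identity follows on expanding $F$. For the second we use the classical
passage to independent sampling \citep[see][]{tukey}. Both sides are symmetric
functions of the $N$ pairs $(y_{ks},y_{kt})$. Such a function is determined by its
expectations when the pairs are independent draws from a finitely supported
distribution, because its values are, up to positive factors, the coefficients of
the resulting polynomial in the probabilities. Under such sampling, order the
units with arm $s$ first and arm $t$ last. Then $X_c=\sum_j\xi_j$ has mean zero,
where $\xi_j$ collects the terms involving the $j$th unit, and the $\xi_j$ are
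independent. The entry $\tilde x_j$ is distributed as the difference of two
independent copies of $\xi_j$, and $\tilde x'$ is an independent copy of
$\tilde x$. Both sides therefore have expectation
$\sum_j\kappa_4(\xi_j)+3(\sum_j\var\xi_j)^2$, where $\kappa_4$ denotes the fourth
cumulant. This proves \eqref{eq:F}.

Write $d_s=a+e$ and $d_t=a-e$, and likewise with primes. Let $\E_m$ average over
the arm sizes only, and put
\[
 A=\E m_s^{-2},\qquad B=\E(m_s^{-1})/N,\qquad C=N^{-2},\qquad D=4A-12B+12C.
\]
We have $\sum_jx_j=2e$, $\E_m\sum_jx_j^2=2NB(a^2+e^2)$ and
$\E_m\sum_jx_j^3=A(6a^2e+2e^3)$. Expanding $\tilde x_j=x_j-2e/N$ gives
$\|\tilde x\|^2=\|x\|^2-4e^2/N$ and
\[
 \frac N4\,\E_m\sum_j(x_j^4-\tilde x_j^4)=12(A-B)a^2e^2+De^4.
\]
The last equation is a polynomial identity, so it also holds at $a+ia'$ and
$e+ie'$. Hence
\begin{align*}
 N\,\E_m[F(x,x')-F(\tilde x,\tilde x')]
 ={}&12(A-B)\big[(ae-a'e')^2-(ae'+a'e)^2\big]\\
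 &+D(e^4+e'^4-6e^2e'^2)\\
 &+6NB(a^2e'^2+a'^2e^2)+12N(B-C)e^2e'^2.
\end{align*}
Since $4\le m_s\le N$, we have $NB\ge4A$ and $A\ge B$. Jensen's inequality gives
$B\ge rC\ge2C$ and $B^2\le AC$. It follows that $D\le4A$ and
$D\ge(2\sqrt{48}-12)B>0$. Therefore
\[
 6NB\ge24(A-B),\qquad 12N(B-C)\ge6NB\ge6D.
\]
Using $(ae'+a'e)^2\le2(a^2e'^2+a'^2e^2)$, we conclude that
\[
 N\,\E_m[F(x,x')-F(\tilde x,\tilde x')]\ge D(e^4+e'^4).
\]
If $y_{ks}-y_{kt}$ is not constant, then $\E e^4>0$. If it is constant, then
$\tilde x=x$ and $\tilde x'=x'$. With \eqref{eq:F}, this proves
Lemma~\ref{lem:four}. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Set to zero all potential outcomes outside the block $c$ in question, and all those
under treatments other than $s$ and $t$. Average the estimator over the assignments
in the other blocks, and rescale the outcomes by $1/w_c$. This reduces each claim
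to a single block of $N$ units with outcome vectors $y_s,y_t\in\RR^N$.

We will also average over all permutations of the units' outcomes. A permutation
changes neither the risk nor additivity. When $r$ divides $N$, this averaging turns
the expectation of the estimator into the expectation of a fixed function $\Gamma$
of the outcomes of distinct random units $I_1,I_2,\dots$. Here $\Gamma$ is the
estimator averaged over assignments with the observed values in each arm held
fixed.

\paragraph{Part (a).}
Under additivity, an unbiased estimator gives
$\E\Gamma(y_{I_1s};y_{I_2t})=\E\varphi(X)$. Constant vectors $y_s$ and $y_t$ force
$\Gamma\equiv0$. But $y_s=y_t=(x,0,\dots,0)$ has risk $2\varphi(x)/r$, which is
positive for some $x$.

\paragraph{Part (b).}
Write additive outcomes as $y_t=y$ and $y_s=y+a\mathbf 1$. An assignment $\omega$
with arms $S$ and $T$ gives $X=\xi_\omega\cdot y$, where
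$\xi_\omega=\mathbf 1_S/|S|-\mathbf 1_T/|T|$. Unbiasedness says that
\begin{equation}\label{eq:func}
 \sum_\omega f_\omega(y,a)=\sum_\omega\varphi(\xi_\omega\cdot y)
 \qquad\text{for all }(y,a)\in\RR^{N+1},
\end{equation}
where $f_\omega$ depends only on $(y_k+a)_{k\in S}$ and $(y_k)_{k\in T}$.

Let $q=\lfloor N/r\rfloor$. Fix an assignment with arms $S_0,T_0$ and vector
$\xi_0$. If $r$ does not divide $N$, choose it with $|S_0|=q+1$ and $|T_0|=q$.
Otherwise $|S_0|=|T_0|=q$ is odd. We claim that each $f_\omega$ is constant along
some direction that changes $\xi_0\cdot y$.

If some $k\in S_0\cup T_0$ lies outside $S\cup T$, the direction of the coordinate
$y_k$ works. Otherwise $S_0\cup T_0\subseteq S\cup T$, and we use the direction
$(\mathbf 1_S,-1)$, along which $f_\omega$ is constant. This fails only if
\[
 |S\cap S_0|/|S_0|=|S\cap T_0|/|T_0|.
\]
If $r$ does not divide $N$, the denominators are coprime, so the common value is
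$0$ or $1$. Then $T$ or $S$ contains $2q+1>q+1$ units, which is impossible. If $r$
divides $N$, then $S\cup T=S_0\cup T_0$, so $q=|S|=2|S\cap S_0|$ is even, which is
also impossible. This proves the claim.

If $\xi_\omega\ne\pm\xi_0$, the two vectors are not proportional. So
$\varphi(\xi_\omega\cdot y)$ too is constant along a direction that changes
$\xi_0\cdot y$. Let $j$ be the total number of directions chosen, and scale each so
that it increases $\xi_0\cdot y$ by a given $x\in\RR$. Apply the $j$ corresponding
difference operators, which commute, to \eqref{eq:func}. They annihilate every term
except those with $\xi_\omega=\pm\xi_0$, and these all equal
$\varphi(\xi_0\cdot y)$. So the $j$th difference of $\varphi$ with step $x$ vanishes
identically, for every $x$. By Fr\'echet's theorem, a continuous function with this
property is a polynomial.

\paragraph{Part (c).}
Suppose that a Neyman estimator exists with $N=2r$. The risk is unchanged when $y_s$
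and $y_t$ are interchanged. Averaging over this operation too, we obtain a function
$\Gamma(x,x';z,z')$ that is symmetric within each pair of arguments and under
exchange of the pairs, and satisfies
\begin{equation}\label{eq:gamma}
 \E\Gamma(y_{I_1s},y_{I_2s};y_{I_3t},y_{I_4t})\ge\E\varphi(X),
\end{equation}
with equality under additivity. Let $\Gamma_0$ be the average of the two values
$\varphi\big(\frac{x-x'}2\pm\frac{z-z'}2\big)$. It has the same symmetries, and it
is unbiased under additivity by the first claim of Theorem~\ref{thm:main}. So
$\Psi=\Gamma-\Gamma_0$ has mean zero under additivity.

Constant outcome vectors give $\Psi(x,x;z,z)=0$. The additive vectors
$y_s=(x,x',\dots,x')$ and $y_t=(z+x-x',z,\dots,z)$ then give
\[
 \Psi(x,x';z,z)=-\Psi(z+x-x',z;x',x').
\]
Put $f_{x,x'}(\gamma)=\Psi(x+\gamma,x'+\gamma;-\gamma,-\gamma)$. The last identity
and the symmetry in $x,x'$ show that
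\begin{equation}\label{eq:reflect}
 f_{x,x'}(\gamma)=-f_{x,x'}(-x'-\gamma)=-f_{x,x'}(-x-\gamma).
\end{equation}
In particular, $f_{x,x'}$ has period $x-x'$, and it vanishes if $x=x'$.

Let $a\in\RR^N$ have rational entries, all in $\ell\mathbb Z$ for some $\ell>0$. Let
$M$ be a positive common multiple of the nonzero integers $|a_i-a_j|/\ell$. Each
$f_{a_i,a_j}$ defines a function on $\ell\mathbb Z/M\ell\mathbb Z$, and
\eqref{eq:reflect} shows that its sum over this group is zero. Apply
\eqref{eq:gamma} to $y_s=a+\gamma\mathbf 1$ and $y_t=-\gamma\mathbf 1$, and average
over $\gamma=\ell,2\ell,\dots,M\ell$. The contribution of $\Psi$ cancels, while
$\E\Gamma_0$ and the risk do not depend on $\gamma$. With $\bar a$ the mean of $a$,
we are left with
\[
 \E\varphi\Big(\frac{a_{I_1}-a_{I_2}}2\Big)\ge
 \E\varphi\Big(\frac{a_{I_1}+a_{I_2}}2-\bar a\Big).
\]
Suppose this holds for infinitely many $r$, and let $U$ be bounded with mean zero.
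Choose uniformly bounded rational vectors $a$ for which the empirical distribution
of $a/2$ converges to the distribution of $U$. In the limit we obtain
\eqref{eq:iid}, so $\varphi\in\cN$ by Lemma~\ref{lem:class}. \qed

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

By Jensen's inequality, two given units of block $c$ both receive treatment $u$ with
probability
\[
 \frac{\E[m_{cu}(m_{cu}-1)]}{n_c(n_c-1)}\ge\frac{n_c-r}{r^2(n_c-1)}\ge\frac1{r^3}.
\]
Thus $\E\hat\rho\ge\rho/r^3$. Since $\hat\rho\le\rho$, part~(a) follows.

In each block, generate the assignment from the sizes $(m_{cs},m_{ct})$ and an
independent uniform ordering of the units. The first $m_{cs}$ positions receive $s$
and the last $m_{ct}$ receive $t$. A \emph{move} either transposes two units of a
block or replaces its sizes by another possible value. A move adds, removes or
replaces at most one unit in each of the two arms. It therefore changes each arm
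mean by at most $\rho/q_c$. It changes each sample variance by at most $\rho^2/q_c$,
since one unit belongs to a fraction $2/m$ of the pairs in an arm of size $m\ge2$.
Now $w_c/q_c\le2r/n$, and the coefficient in $\hat V_c$ is at most $r/q_c$. So a move
changes $X$ by at most $2h$ and $\hat V$ by at most $2rh^2$.

Call an event \emph{elementary} if it prescribes the sizes in one block and the
units in two positions of that block. Starting from an unconditional draw, set the
sizes as prescribed and transpose the two units into place, one after the other.
These three moves produce a draw from the conditional distribution given the event.

The statistic $\hat V$ has the form $\sum_Ed_E\mathbf 1_E$, with elementary events
$E$ and constants $d_E\ge0$. Hence
\[
 \E\hat V^{j+1}=\sum_Ed_E\Prob(E)\,\E(\hat V^j\mid E)
 \le\E\hat V\cdot\E(\hat V+6rh^2)^j,
\]
which is part~(b).

For part~(c) we may assume $\sigma>0$. Let $X+W_c$ be the error after a uniformly
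random transposition of positions in block $c$. The pair $(X,X+W_c)$ is
exchangeable. Given the sizes and orderings, the transposition changes
$\hat\mu_{cu}$ on average by $-2(\hat\mu_{cu}-\mu_{cu})/(n_c-1)$, so $W_c$ has
conditional mean $-2w_cX_c/(n_c-1)$. With $\Theta$ independent and uniform on
$[0,1]$, it follows that
\begin{align*}
 \E[Xf(X)]&=\sum_c\frac{n_c-1}4\,\E\big[W_c\{f(X+W_c)-f(X)\}\big]\\
 &=\sum_c\frac{n_c-1}4\,\E\big[W_c^2f'(X+\Theta W_c)\big].
\end{align*}
Given the two transposed positions, $W_c$ equals a constant $d$, with $|d|\le2h$, on
each elementary event $E$ for those positions. The last expression is therefore a
combination of terms $\E[f'(X+\Theta d)\mid E]$, with nonnegative weights that do not
depend on $f$. Taking $f(x)=x$ shows that the weights sum to $\sigma^2$. Select a
term independently of the experiment, with probability proportional to its weight.
Make the three moves for its event $E$, and let $X^\dagger$ be the resulting error
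plus $\Theta d$. Then $\E[Xf(X)]=\sigma^2\E f'(X^\dagger)$ and
$|X^\dagger-X|\le6h+2h$. \qed

\end{document}
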